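# Strongly convex min-max optimization: dimension-free risk of multiple cost levels with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the decision that minimizes the largest cost over $N$ independent scenarios. The risks of its empirical costs are known to follow an ordered Dirichlet law from the $(d+1)$-th cost onward, where $d$ is the number of decision variables. This law and its complexity-based successors give no information when every scenario is needed to determine the solution. We obtain bounds that involve neither dimension nor complexity, for costs on a Hilbert space made of a $\mu$-strongly convex term and an uncertain convex $L$-Lipschitz term. When the cost levels are raised by the margin $8L^2/(\mu\sqrt{j+1})$, their risks are jointly dominated by the ordered Dirichlet law with a free parameter $j$ in place of $d$. For $1\le j\le N/160$, this margin is optimal up to an absolute constant. We also prove that, with confidence $1-\beta$, the risk of exceeding the largest cost by more than $\gamma$ is $O\big((\frac{L^2}{\mu\gamma}\sqrt{\ln(2/\beta)}+\ln(2/\beta))/N\big)$, and that the dependence on $\beta$ cannot be reduced to an additive $\ln(1/\beta)$.

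**Index Terms—** Scenario Approach, Min-Max Optimization, Distribution-Free Bounds.

## I. INTRODUCTION

Let $f(x,\delta)$ be the cost of a decision $x\in\mathscr X$ when an uncertain parameter takes the value $\delta\in\Delta$. The law $\mathbb P$ of $\delta$ is unknown. Given independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ drawn from $\mathbb P$, we consider the solution $x^*$ of

$$\min_{x\in\mathscr X}\ \max_{i=1,\dots,N} f(x,\delta^{(i)}). \tag{1}$$

Sorting the costs of $x^*$ on the scenarios gives the levels $l_1^*\ge\dots\ge l_N^*$. The risk of a level is the probability that the cost of $x^*$ on a new scenario exceeds it.

For convex costs on $\mathbb R^d$, Campi and Garatti [1] bounded the risk of $l_1^*$ by a Beta law. Carè, Garatti and Campi [2], [3] then proved that the risks of $l^*_{d+1},\dots,l^*_N$ have the joint law of $U_{d+1},\dots,U_N$. Here and below, $U_1\le\dots\le U_N$ are the order statistics of $N$ independent uniform variables on $[0,1]$. Their result assumes unique solutions and atomless cost distributions. Without the second assumption, this ordered Dirichlet law remains a bound.

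Later work replaced $d$ with the observed complexity, that is, the number of scenarios needed to reproduce $x^*$ [4], [5]. Finitely many prescribed cost thresholds are treated in this way in [6]. The strongest results we know of are due to Calafiore [7], [8], whose bounds by uniform order statistics hold at all thresholds at once.

In high dimension, however, the complexity can be $N$. All the levels then coincide, and all these bounds equal one. The risk of $l_1^*$ can indeed be close to one (Section III). The question left open is *by how much* a new cost can exceed the observed levels.

We answer it for costs of the form

$$f(x,\delta)=r(x)+g(x,\delta), \tag{2}$$

where $r$ is strongly convex and $g$ is convex and Lipschitz in $x$. Table I lists some instances.

**TABLE I. Costs of the form (2).**

| Problem | $r(x)$ | $g(x,\delta)$ | Requirement |
|---|---|---|---|
| Min-max ridge regression, $\delta=(a,b)$ | $\frac\mu2\Vert x\Vert^2$ | $\lvert b-\langle a,x\rangle\rvert$ | $\Vert a\Vert\le L$ |
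| Portfolio with a concentration penalty | $\frac\mu2\Vert x\Vert^2$ | $-\langle\delta,x\rangle$ | $\Vert\delta\Vert\le L$ |
| Smallest enclosing ball | $\frac12\Vert x\Vert^2$ | $\frac12\Vert\delta\Vert^2-\langle\delta,x\rangle$ | $\Vert\delta\Vert\le L$ |

Theorem 1 extends the ordered Dirichlet bound to every dimension, including infinite dimension, once a margin is added to the levels. Theorem 2 gives a much smaller margin at moderate confidence. Theorem 3 shows that the first margin is optimal up to a constant, and that the second bound is optimal up to the square root of a logarithm. These results need more structure than [2] and [8], and they are inequalities rather than exact laws. In return, they remain informative whatever the dimension and the complexity.

Dimension-free margin bounds are known for special models. Lauer [9] obtains them by Rademacher complexity for scenario constraints built from inner products. Hanneke and Kontorovich [10] prove the optimal bound for the hard-margin support vector machine. For general convex Lipschitz costs, uniform convergence cannot be dimension-free [11]. Uniform stability [12] is of no help either, because the effect of one scenario on the solution of (1) need not shrink with $N$. Raising the empirical costs to obtain a guarantee was proposed for least squares in [13]. The sources of our proof techniques are credited in Section IV.

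*Structure of the Paper*

Section II states and discusses the results. Section III works out an example, and Section IV contains the proofs.

## II. MAIN RESULTS

Throughout, $\mathscr X$ is a nonempty closed convex subset of a separable real Hilbert space $\mathscr H$, and $f$ has the form (2) and is measurable in $\delta$.

*Definition 1 (Cost levels):* The cost levels $l_1^*\ge\dots\ge l_N^*$ are the values $f(x^*,\delta^{(i)})$, $i=1,\dots,N$, sorted with repetitions. ∗

*Definition 2 (Risk with a margin):* For $\gamma\ge0$, we set
$$R_k(\gamma)=\mathbb P\{\delta:\ f(x^*,\delta)>l_k^*+\gamma\}.\qquad ∗$$

Two conditions are used.

*Condition 1:* The function $r:\mathscr X\to\mathbb R$ is lower semicontinuous, and $r-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. ∗

*Condition 2:* For every $\delta$, the function $g(\cdot,\delta):\mathscr H\to\mathbb R$ is convex and $L$-Lipschitz, where $L>0$. ∗

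Under these conditions $x^*$ exists and is unique. The costs may be unbounded or nonsmooth, and their distributions may have atoms. The constants enter the results only through

$$\Lambda=4L^2/\mu .$$

**Theorem 1:** Assume Conditions 1 and 2, and let $\gamma_j=2\Lambda/\sqrt{j+1}$. On an extension of the sample space there are uniform order statistics $U_1\le\dots\le U_N$ such that, almost surely,

$$R_k(\gamma_j)\le U_{j+k}\qquad\text{for all } j\ge0,\ k\ge1 \text{ with } j+k\le N. \tag{3}$$

In particular, for $0\le j<N$ and $\varepsilon_{j+1},\dots,\varepsilon_N\in[0,1]$,

$$\begin{aligned}&\mathbb P^N\{R_1(\gamma_j)\le\varepsilon_{j+1},\ \dots,\ R_{N-j}(\gamma_j)\le\varepsilon_N\}\\&\qquad\ge\frac{N!}{j!}\int_0^{\varepsilon_{j+1}}\!\!\cdots\int_0^{\varepsilon_N}u_{j+1}^{\,j}\,\mathbb 1\{u_{j+1}\le\dots\le u_N\}\,\mathrm du_N\cdots\mathrm du_{j+1}.\end{aligned} \tag{4}$$

*Proof:* See Section IV-A. ■

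The right-hand side of (4) is the distribution function found in [2], with $j$ in place of $d$. The user chooses $j$, and (3) covers all choices at once.

Theorem 1 uses the same margin at every confidence. To adapt the margin to the confidence, we use the dual solution of (1).

*Definition 3 (Multipliers):* Multipliers are numbers $\lambda_i\ge0$ with sum one such that $x^*$ minimizes $\sum_i\lambda_if(\cdot,\delta^{(i)})$ on $\mathscr X$, and $\lambda_i=0$ whenever $f(x^*,\delta^{(i)})<l_1^*$. They exist by convex duality, and any measurable choice may be used. With $\lambda_{(1)}\ge\dots\ge\lambda_{(N)}$ denoting their sorted values, we set $\sigma_m=\big(\sum_{i>m}\lambda_{(i)}^2\big)^{1/2}$. ∗

**Theorem 2:** Assume Conditions 1 and 2. For every integer $0\le m<N$, every $q>0$ and every $\varepsilon\in[0,1]$,

$$\mathbb P^N\big\{R_{m+1}(3\Lambda\sigma_m\sqrt q)>\varepsilon\big\}\le2(1+q)^m\Big(1-\frac{q\varepsilon}{1+q}\Big)^N. \tag{5}$$

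Let $\beta\in(0,1)$ and $\eta=\ln(2/\beta)$. Then, for each $1\le m<N$,

$$\mathbb P^N\Big\{R_{m+1}\Big(\frac{3\Lambda\sqrt\eta}{2m}\Big)\le\frac{2(m+\eta)}N\Big\}\ge1-\beta, \tag{6}$$

and, for each $\gamma>0$,

$$\mathbb P^N\Big\{R_1(\gamma)\le\frac1N\Big(\frac{3\Lambda}{\gamma}\sqrt\eta+2\eta+2\Big)\Big\}\ge1-\beta. \tag{7}$$

*Proof:* See Section IV-B. ■

For a risk of order $m/N$, Theorem 1 needs a margin of order $\Lambda/\sqrt m$. At fixed confidence, (6) reduces this to order $\Lambda/m$. The next theorem limits any further improvement.

**Theorem 3:** Let $\mu,L>0$, and let $m\ge1$ and $N\ge8m$ be integers.

(a) There is a finite-dimensional problem satisfying Conditions 1 and 2 for which
$$\mathbb P^N\Big\{R_1\Big(\frac{\Lambda}{32m}\Big)\ge\frac mN\Big\}\ge\frac18 .$$

(b) For each integer $1\le t\le8m$, there is such a problem for which

$$\mathbb P^N\Big\{R_1\Big(\frac{\Lambda\sqrt t}{256\,m}\Big)\ge\frac mN\Big\}\ge\frac1{64m}\Big(\frac t{8em}\Big)^t. \tag{8}$$

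*Proof:* See Section IV-C. ■

### A. Practical use of Theorems 1 and 2

*Certifying a computed solution*

Before seeing the data, choose $\varepsilon_1,\dots,\varepsilon_N$ so that $\Pr\{U_k\le\varepsilon_k\text{ for all }k\}\ge1-\beta$. By (3), with confidence $1-\beta$, every threshold $l_k^*+\gamma_j$ has risk at most $\varepsilon_{j+k}$. The pair $(j,k)$ may be selected afterwards. In particular, the thresholds $l_1^*+2\Lambda/\sqrt k$ have risks at most $\varepsilon_k$, which bounds the cost distribution above the largest observed cost.

Theorem 2 also gives a simultaneous statement: apply (6) with $m=2^i$ and with $\beta/((i+1)(i+2))$ in place of $\beta$, for $i=0,1,\dots$, and add the failure probabilities. If the solver returns multipliers, (5) can give a smaller margin.

*Choosing the sample size*

By (7), the requirement $R_1(\gamma)\le\varepsilon$ is met with confidence $1-\beta$, in any dimension, as soon as

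$$N\ge\frac1\varepsilon\Big(\frac{12L^2}{\mu\gamma}\sqrt{\ln\frac2\beta}+2\ln\frac2\beta+2\Big).$$

### B. Some theoretical properties

*The margin in Theorem 1 has the optimal order*

Let $1\le j\le N/160$, and take $t=j$ and $m=20j$ in (8). This gives

$$\mathbb P^N\Big\{R_1\Big(\frac{\Lambda}{5120\sqrt j}\Big)\ge\frac{20j}N\Big\}\ge\frac{(160e)^{-j}}{1280j}\ge e^{-14j}.$$

The Chernoff bound, on the other hand, gives

$$\Pr\{U_{j+1}\ge20j/N\}=\Pr\{\mathrm{Bin}(N,20j/N)\le j\}\le e^{-20j}(20e)^j\le e^{-16j}.$$

Hence (3) and (4) become false if $\gamma_j$ is replaced with $\Lambda/(5120\sqrt j)$. For a small margin $\gamma$, the parameter that replaces $d$ in the ordered Dirichlet bound is therefore of order exactly $(\Lambda/\gamma)^2$.

*The role of the confidence in Theorem 2*

Theorem 3(a) shows that a term of order $\Lambda/(\gamma N)$ is needed in (7) whenever $\beta<1/8$.

Now take $\gamma=\Lambda\sqrt t/(256m)$, and let $\beta$ be half the right-hand side of (8). Any a priori bound on $R_1(\gamma)$ that holds with confidence $1-\beta$ must be at least $m/N$. Here $\eta=\ln(256m)+t\ln(8em/t)$, so $\eta=O(m)$ and $\eta/t=O(\ln(2m))$. The bound in (7) thus exceeds $m/N$ by a factor $O(\sqrt{\ln(2m)})$. We have not closed this gap.

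With $t=\lceil\sqrt m\,\rceil$ we have $\Lambda/\gamma=O(m^{3/4})$ and $\eta=O(\sqrt m\ln(2m))$, and both are $o(m)$. Consequently no bound of the form $C(\Lambda/\gamma+\ln(1/\beta))/N$, with $C$ absolute, holds under Conditions 1 and 2. This differs from the Beta bound of [1] and from the support vector machine bound of [10], where the complexity term and $\ln(1/\beta)$ enter additively.

*Levels that need no margin*

If at most $m$ multipliers are nonzero, then $\sigma_m=0$ and the margin in (5) vanishes. The infimum over $q$ of the right-hand side of (5) is twice the Chernoff bound for $\Pr\{U_{m+1}>\varepsilon\}$. Thus (5) recovers a complexity-based bound in this case, and it still applies when the other multipliers are merely small.

Levels strictly below $l_1^*$ are already covered by [8]. For nondecreasing $\varepsilon_k$, put $\pi=\Pr\{U_k>\varepsilon_k\text{ for some }k\}$. Applied to (1), Theorem 3 of [8] says that, except with probability at most $\pi$, $R_k(0)\le\varepsilon_k$ for every $k$ with $l_k^*<l_1^*$. Our results supply the missing bounds for the levels tied at the maximum, of which there may be $N$. Add $2\Lambda/\sqrt k$ to $l_k^*$ when $l_k^*=l_1^*$, and leave the other levels unchanged. By (3) and [8], the resulting $N$ thresholds have risks at most $\varepsilon_1,\dots,\varepsilon_N$ with probability at least $1-2\pi$.

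## III. NUMERICAL EXAMPLE

*Problem formulation*

Consider the smallest ball enclosing $N$ points of norm at most one, so that $f(x,\delta)=\frac12\|x-\delta\|^2$. Here $\mu=L=1$ and $\Lambda=4$.

Suppose first that $\delta$ is uniform on $M$ orthonormal vectors, with $M\gg N^2$. With probability close to one the scenarios are distinct. Then $x^*$ is their average, every scenario is needed to determine it, and all $N$ levels equal $\frac12(1-\frac1N)$. An unobserved vector has cost $\frac12(1+\frac1N)$, so $R_k(0)=1-N/M$ for every $k$. A useful dimension-free bound therefore requires a margin. Multiplying $f$ by a large constant shows that the margin must scale with $\Lambda$.

*Bounding the risks*

Now let $\mathbb P$ be any law on the unit ball, and take $N=10^6$ and $\beta=10^{-6}$, so that $\eta\approx14.51$. Formula (6) gives the following values, rounded upward. They hold together with confidence $1-3\cdot10^{-6}$.

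| $m$ | Margin added to $l^*_{m+1}$ | Risk at most |
|---|---|---|
| 500 | 0.046 | 0.11% |
| 5000 | 0.0046 | 1.01% |
| 50000 | 0.00046 | 10.01% |

Alternatively, fix $m=0$, $q=0.00146$ and $\varepsilon=0.01$ in (5), which gives confidence $1-10^{-6}$. If the multipliers turn out to be equal, as in the orthonormal case, then $\sigma_0=10^{-3}$. A risk of 1% is then certified with the margin $0.00046$ above $l_1^*$.

## IV. PROOFS

For $I\subseteq\{1,\dots,N\}$, let $F_I(x)=\max_{i\in I}f(x,\delta^{(i)})$, with $F_\emptyset=r$. Let $x_I$ be the minimizer of $F_I$ on $\mathscr X$. By strong convexity,

$$F_I(x)\ge F_I(x_I)+\tfrac\mu2\|x-x_I\|^2\qquad(x\in\mathscr X). \tag{9}$$

Add (9) for $I$ at $x_\emptyset$ to (9) for $\emptyset$ at $x_I$. Since $F_I-r$ is $L$-Lipschitz, we get $\mu\|x_I-x_\emptyset\|^2\le L\|x_I-x_\emptyset\|$, that is,

$$\|x_I-x_\emptyset\|\le L/\mu. \tag{10}$$

Finally, $r$ cancels in a difference of costs, so

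$$f(x,\delta)-f(x,\delta')\ge f(x^*,\delta)-f(x^*,\delta')-2L\|x-x^*\|. \tag{11}$$

### A. Proof of Theorem 1

We combine the greedy construction of core-sets [14], [15] with the statistically equivalent blocks of Tukey and Fraser [16], [17]. Greedy selection is used in [18] to produce a certifiable decision. Here it serves only to analyze the exact solution $x^*$.

Attach to the scenarios independent labels $\xi^{(i)}$, uniform on $[0,1]$, and let $\mathbb Q$ be the law of a pair $(\delta,\xi)$. Start from $I_0=\emptyset$. At step $t=0,\dots,N-1$, put $x_t=x_{I_t}$ and order the pairs $(\delta,\xi)$ lexicographically by $(f(x_t,\delta),\xi)$. Select the greatest sample pair whose index is outside $I_t$, and add that index to $I_t$ to form $I_{t+1}$.

**Step 1: convergence of the iterates.** We claim that

$$2L\|x_t-x^*\|\le\gamma_t\qquad(0\le t<N). \tag{12}$$

For $t=0$, (10) bounds the left-hand side by $\Lambda/2$. For $t\ge1$, define the gap $c_t=l_1^*-F_{I_t}(x_t)$, which is nonnegative and nonincreasing in $t$.

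The first scenario selected has cost at least $l_1^*$ at $x_0$. By (9) for $I=\emptyset$ and Condition 2,

$$F_{I_1}(x)\ge l_1^*+\tfrac\mu2\|x-x_0\|^2-L\|x-x_0\|\ge l_1^*-\Lambda/8 .$$

Hence $c_1\le\Lambda/8$.

Suppose that $c_t>0$. At $x_t$ some scenario has cost at least $l_1^*$, and its index is not in $I_t$. Thus the scenario $\delta'$ selected at step $t$ satisfies $f(x_t,\delta')\ge l_1^*$. The function $\phi=f(\cdot,\delta')-F_{I_t}$ is $2L$-Lipschitz, and $\phi(x_t)\ge c_t$. For $\theta\in[0,1]$ and $x\in\mathscr X$,

$$\begin{aligned}F_{I_{t+1}}(x)&\ge F_{I_t}(x)+\theta\phi(x)\\&\ge F_{I_t}(x_t)+\tfrac\mu2\|x-x_t\|^2+\theta c_t-2L\theta\|x-x_t\|\\&\ge F_{I_t}(x_t)+\theta c_t-\theta^2\Lambda/2 .\end{aligned}$$

Choosing $\theta=c_t/\Lambda$ gives $c_{t+1}\le c_t-c_t^2/(2\Lambda)$. Therefore $1/c_{t+1}\ge1/c_t+1/(2\Lambda)$ as long as $c_{t+1}>0$, and so $c_t\le2\Lambda/(t+1)$ for all $t\ge1$.

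By (9), $\frac\mu2\|x^*-x_t\|^2\le F_{I_t}(x^*)-F_{I_t}(x_t)\le c_t$. Thus $2L\|x_t-x^*\|\le\sqrt{2\Lambda c_t}\le\gamma_t$, which is (12).

**Step 2: the order statistics.** Let $C_0=\Delta\times[0,1]$. Let $C_{t+1}$ consist of the pairs in $C_t$ that lie strictly below the selected pair in the order of step $t$. Define $U_t=1-\mathbb Q(C_t)$.

Given the first $t$ selections, the other $N-t$ pairs are independent with law $\mathbb Q(\cdot\mid C_t)$. This follows by induction. The order at step $t$ depends only on earlier selections, and ties have probability zero because of the labels. Conditioning on the index and value of the greatest remaining pair therefore leaves the others independent, each conditioned to lie below it.

By the probability integral transform, $\mathbb Q(C_{t+1})/\mathbb Q(C_t)$ is then distributed as the maximum of $N-t$ independent uniform variables, independently of the past. The same recursion describes one minus the successive order statistics of a uniform sample. Hence $(U_1,\dots,U_N)$ has the required law.

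**Step 3: comparison.** Fix $j\ge0$ and $k\ge1$ with $j+k\le N$. Steps $j,\dots,j+k-1$ select $k$ different indices. At most $k-1$ scenarios have cost strictly above $l_k^*$ at $x^*$. So one of these steps, say $t$, selects a scenario $\delta'$ with $f(x^*,\delta')\le l_k^*$.

If $f(x^*,\delta)>l_k^*+\gamma_j$, then (11) and (12) give

$$f(x_t,\delta)-f(x_t,\delta')>\gamma_j-\gamma_t\ge0 .$$

Hence $(\delta,\xi)\notin C_{t+1}$ for every $\xi$, and $R_k(\gamma_j)\le U_{t+1}\le U_{j+k}$. This proves (3). Inequality (4) follows because $(U_{j+1},\dots,U_N)$ has density $\frac{N!}{j!}u_{j+1}^j$ on $0\le u_{j+1}\le\dots\le u_N\le1$. ■

### B. Proof of Theorem 2

We delete a random set of scenarios and treat it as a validation sample. The counting argument is in the style of Clarkson and Shor [19] and of stable compression [20], where the deletion must leave the solution unchanged. Here the solution may move, and we bound its displacement by a variance computation on the multipliers, as in Maurey's empirical method. The use of multipliers to control single deletions is classical for support vector machines [21].

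Let $p=q/(1+q)$. Put each index in a random set $J$ with probability $p$, independently of the other indices and of the sample. Let $I$ be the complement of $J$.

**Step 1: validation.** Define

$$W=\mathbb P\{\delta:\ f(x_I,\delta)>f(x_I,\delta^{(i)})\text{ for all }i\in J\}.$$

Condition on $J$ and on the scenarios indexed by $I$. The variables $\mathbb P\{\delta: f(x_I,\delta)>f(x_I,\delta^{(i)})\}$, $i\in J$, are then independent, and each exceeds $\varepsilon$ with probability at most $1-\varepsilon$. Their minimum is $W$, with $W=1$ if $J$ is empty. Hence

$$\Pr\{W>\varepsilon\}\le\mathbb E\big[(1-\varepsilon)^{|J|}\big]=(1-p\varepsilon)^N. \tag{13}$$

**Step 2: displacement.** Now fix the sample. Apply the subdifferential sum rule to Definition 3. It gives subgradients $a_i$ of $g(\cdot,\delta^{(i)})$ at $x^*$ such that, with $\bar a=\sum_i\lambda_ia_i$, the vector $-\bar a$ is a subgradient of $r$ at $x^*$ relative to $\mathscr X$. Put $b_i=a_i-\bar a$. Then $\|b_i\|\le2L$ and $\sum_i\lambda_ib_i=0$. Moreover, for $x\in\mathscr X$,

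$$f(x,\delta^{(i)})\ge f(x^*,\delta^{(i)})+\langle b_i,x-x^*\rangle+\tfrac\mu2\|x-x^*\|^2. \tag{14}$$

Let $u=x_I-x^*$. Suppose that $i\in I$ and $\lambda_i>0$. Then $f(x^*,\delta^{(i)})=l_1^*$, while (9) gives $f(x_I,\delta^{(i)})\le F_I(x_I)\le l_1^*-\frac\mu2\|u\|^2$. Together with (14), this yields

$$\mu\|u\|^2\le-\langle b_i,u\rangle. \tag{15}$$

Positive multipliers occur only at the largest cost. We can therefore rank the scenarios so that costs and multipliers are both nonincreasing. Let $T$ be the set of the first $m$ indices in this ranking. Condition on the event $J\cap T=\emptyset$, which has probability $(1+q)^{-m}$, and set

$$\zeta_i=\begin{cases}0,&i\in T,\\-1,&i\in J,\\ q,&\text{otherwise.}\end{cases}$$

For $i\notin T$, these variables are independent, with mean $0$ and variance $q$. Thus $s=\sum_i\lambda_i\zeta_i$ and $v=\sum_i\lambda_i\zeta_ib_i$ satisfy

$$\mathbb E\,s^2=q\sigma_m^2,\qquad\mathbb E\|v\|^2\le4L^2q\sigma_m^2 .$$

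Multiply (15) by $\lambda_i(1+\zeta_i)$, which is nonnegative and vanishes on $J$, and sum over $i$. The result is $(1+s)\mu\|u\|^2\le\|v\|\,\|u\|$. Since $\mu\|u\|\le2L$ by (10), it follows that

$$\mu\|u\|\le\|v\|+2L|s| .$$

By Minkowski's inequality, $\mathbb E\big[(2L\|u\|)^2\big]\le4\Lambda^2q\sigma_m^2$. Put $\gamma=3\Lambda\sigma_m\sqrt q$. Markov's inequality shows that $2L\|u\|\le\gamma$ with conditional probability at least $5/9>1/2$. If $\sigma_m=0$, this probability is one.

**Step 3: comparison.** Suppose that $J\cap T=\emptyset$ and $2L\|u\|\le\gamma$. Every scenario indexed by $J$ has cost at most $l^*_{m+1}$ at $x^*$. By (11), any $\delta$ with $f(x^*,\delta)>l^*_{m+1}+\gamma$ has a larger cost at $x_I$ than all of them. Therefore $W\ge R_{m+1}(\gamma)$.

For every sample, this occurs with probability at least $\frac12(1+q)^{-m}$ over $J$. Consequently

$$\Pr\{W>\varepsilon\}\ge\tfrac12(1+q)^{-m}\,\mathbb P^N\{R_{m+1}(3\Lambda\sigma_m\sqrt q)>\varepsilon\},$$

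and (13) gives (5).

**Step 4: explicit bounds.** For $m\ge1$,

$$\sigma_m^2\le\lambda_{(m+1)}\big(1-m\lambda_{(m+1)}\big)\le\frac1{4m}.$$

Take $q=\eta/m$ and $\varepsilon=2(m+\eta)/N$. If $\varepsilon>1$, then (6) is trivial. Otherwise the margin in (5) is at most $3\Lambda\sqrt\eta/(2m)$, and the right-hand side of (5) is at most $2e^{\eta}e^{-2\eta}=\beta$. Since the risk is nonincreasing in the margin, (6) follows.

For (7), let $m=\lceil3\Lambda\sqrt\eta/(2\gamma)\rceil$. If $m\ge N$, the bound exceeds one. Otherwise apply (6), using $R_1(\gamma)\le R_{m+1}(\gamma)$ and $2m\le3\Lambda\sqrt\eta/\gamma+2$. ■

### C. Proof of Theorem 3

Part (b) uses a maximum of linear functions indexed by a packing, a device taken from Feldman [11]. The common term $r$ is built by strongly convex interpolation, as in [22].

Replacing $f(x,\delta)$ with $af(bx,\delta)$, where $a,b>0$, produces any prescribed pair $(\mu,L)$. It multiplies both $\Lambda$ and the margins by $a$. We may thus use convenient values of $\mu$ and $L$.

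Let $M=8m$ and $\Delta=\{0,1,\dots,M\}$. Give each nonzero element probability $1/N$, and give $0$ the remaining probability. Let $S$ be the set of nonzero elements that appear in the sample.

The variable $M-|S|$ lies in $[0,M]$ and has mean $M(1-1/N)^N\ge M/4$. It is therefore at least $M/8=m$ with probability at least $1/7$. Also, $\mathbb P^N\{S=\emptyset\}\le e^{-M}\le e^{-8}$. Hence

$$\mathbb P^N\{1\le|S|\le7m\}\ge1/8. \tag{16}$$

On this event, the unobserved nonzero elements have total probability at least $m/N$.

For a nonempty $A\subseteq\{1,\dots,M\}$, let $y^A\in\mathbb R^M$ have entries $1/|A|$ on $A$ and zero elsewhere. Note that $\|y^A\|^2=1/|A|$.

**Part (a).** On $\mathbb R^M$, take $r(y)=\frac12\|y\|^2$, $g(y,0)=-1$, and $g(y,i)=-y_i$ for $i\ge1$. Then $\Lambda=4$. For $S\ne\emptyset$, the objective of (1) is at least $\frac12\|y\|^2-\langle y^S,y\rangle$. This lower bound is minimized at $y^S$, where it equals the objective. Thus $x^*=y^S$.

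Each unobserved nonzero element has cost $l_1^*+1/|S|$. On the event in (16), $1/|S|>1/(8m)=\Lambda/(32m)$, which proves (a).

**Part (b).** By (16), there is an $n\in\{1,\dots,7m\}$ with $\mathbb P^N\{|S|=n\}\ge1/(64m)$. Given $|S|=n$, the set $S$ is uniform over the $n$-subsets of $\{1,\dots,M\}$.

Choose a maximal family $\mathcal B$ of $n$-subsets whose pairwise symmetric differences have more than $t$ elements. Every $n$-subset is within Hamming distance $t$ of a member of $\mathcal B$. A Hamming ball of radius $t$ contains at most $\sum_{i\le t}\binom Mi\le(eM/t)^t$ sets. Therefore

$$\mathbb P^N\{S\in\mathcal B\}\ge\frac1{64m}\Big(\frac t{8em}\Big)^t. \tag{17}$$

The decision is $x=(y,z)\in\mathbb R^M\times\mathbb R^{\mathcal B}$. Put $\alpha=\sqrt t/(2M)$. For $A\in\mathcal B$, let $x^A=(y^A,\alpha e_A)$, where $e_A$ is the corresponding coordinate vector of $\mathbb R^{\mathcal B}$. For distinct $A,B\in\mathcal B$ we have $\|y^A-y^B\|^2\ge t/M^2\ge2\alpha^2$, and so

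$$\|x^A-x^B\|^2\le2\|y^A-y^B\|^2. \tag{18}$$

Define

$$r(x)=\max_{B\in\mathcal B}\Big\{\langle y^B,y\rangle-\tfrac12\|y^B\|^2+\tfrac14\|x-x^B\|^2\Big\},$$

$$g(x,0)=-1,\qquad g(x,i)=-y_i+\max\big(\{0\}\cup\{z_B:\ B\in\mathcal B,\ i\notin B\}\big)\quad(i\ge1).$$

Conditions 1 and 2 hold with $\mu=1/2$ and $L=\sqrt2$. Thus $\Lambda=16$ and $\alpha=\Lambda\sqrt t/(256m)$.

Suppose that $S=A\in\mathcal B$. At $x^A$, the term of $r$ indexed by $B$ equals

$$\tfrac12\|y^A\|^2-\tfrac12\|y^A-y^B\|^2+\tfrac14\|x^A-x^B\|^2 .$$

By (18), it is largest for $B=A$, so $r(x^A)=1/(2n)$. Also $g(x^A,i)=-1/n$ for $i\in A$, and $g(x^A,0)\le-1/n$. The objective of (1) at $x^A$ is therefore $-1/(2n)$.

At an arbitrary $x$, the objective is at least

$$r(x)+\frac1n\sum_{i\in A}g(x,i)\ \ge\ r(x)-\langle y^A,y\rangle\ \ge\ -\frac1{2n}+\frac14\|x-x^A\|^2 .$$

Hence $x^*=x^A$ and $l_1^*=-1/(2n)$. Every nonzero $i\notin A$ has $g(x^A,i)=\alpha$, so its cost is $1/(2n)+\alpha>l_1^*+\alpha$. Thus $R_1(\alpha)\ge m/N$ whenever $S\in\mathcal B$, and (17) gives (8). ■

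## REFERENCES

[1] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 2008.

[2] A. Carè, S. Garatti, and M.C. Campi. Randomized min-max optimization: the exact risk of multiple cost levels. In *50th IEEE Conference on Decision and Control and European Control Conference*, 2011.

[3] A. Carè, S. Garatti, and M.C. Campi. Scenario min-max optimization and the risk of empirical costs. *SIAM Journal on Optimization*, 25(4), 2015.

[4] M.C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167, 2018.

[5] S. Garatti and M.C. Campi. Non-convex scenario optimization. *Mathematical Programming*, 209, 2025.

[6] A. Carè, M.C. Campi, and S. Garatti. Scenario approach with post-design certification of user-specified properties. arXiv:2602.15568.

[7] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

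[8] G.C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

[9] F. Lauer. Margin-based scenario approach to robust optimization in high dimension. *IEEE Transactions on Automatic Control*, 2024.

[10] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021.

[11] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *Advances in Neural Information Processing Systems*, 2016.

[12] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

[13] A. Carè, S. Garatti, and M.C. Campi. A coverage theory for least squares. *Journal of the Royal Statistical Society, Series B*, 79(5), 2017.

[14] M. Bădoiu and K.L. Clarkson. Smaller core-sets for balls. In *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

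[15] K.L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[16] J.W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 18, 1947.

[17] D.A.S. Fraser. Nonparametric tolerance regions. *Annals of Mathematical Statistics*, 24, 1953.

[18] D. Paccagnan, M.C. Campi, and S. Garatti. The Pick-to-Learn algorithm: empowering compression for tight generalization bounds and improved post-training performance. In *Advances in Neural Information Processing Systems*, 2023.

[19] K.L. Clarkson and P.W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[20] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

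[21] V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12(9), 2000.

[22] A.B. Taylor, J.M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
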